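# Entropy is extremal: estimation from identity testing and its application to tolerant testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne and Yang showed that deciding whether an unknown distribution $p$ over $k$ elements equals a given $q$, or differs from it by $\varepsilon$ in Shannon entropy, can be far cheaper than estimating $H(p)$. We ask how large this saving can be when $H$ is replaced by an arbitrary label-invariant functional. We prove that if testing takes $T\le k^{5/2-\delta}$ samples, then estimation to the same accuracy takes $O_\delta(T\min(T,\sqrt k)/\log T)$. No additivity or continuity is assumed, and one plug-in estimator serves every functional. The bound is tight throughout this range, and entropy attains it for $\sqrt k\lesssim T\le k/\log^2k$. As an application, every label-invariant property testable with $\Lambda$ samples has a tolerant tester, for any constant additional gap, with $O(\Lambda^2/\log\Lambda)$ samples. This is optimal, and improves the bound $\Lambda^2\operatorname{polylog}\Lambda$ of [CFG+22].

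## 1 Introduction

Estimating the entropy of a distribution over $k$ elements to within $\varepsilon$ takes $\Theta\big(\frac{k}{\varepsilon\log k}+\frac{\log^2k}{\varepsilon^2}\big)$ samples [VV11, JVHW15, WY16]. Canonne and Yang [CY24] introduced an easier task, *entropy identity testing*: given a reference $q$, distinguish $p=q$ from $|H(p)-H(q)|\ge\varepsilon$. They showed that it takes $\tilde\Theta(\sqrt k/\varepsilon+1/\varepsilon^2)$ samples.

Their task makes sense for any functional $F$ on the set $\Delta_k$ of distributions over $[k]$. Let $\mathsf T_F(\varepsilon)$ be the number of samples needed, for the worst reference $q$, to distinguish $p=q$ from $|F(p)-F(q)|\ge\varepsilon$. Let $\mathsf E_F(\varepsilon)$ be the number needed to estimate $F(p)$ with error less than $\varepsilon$. Both are at success probability $2/3$. Call $F$ *symmetric*, or *label-invariant*, if permuting the domain does not change it.

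> **Question.** How much larger than $\mathsf T_F$ can $\mathsf E_F$ be? Does any symmetric functional show a wider gap than Shannon entropy?

We show that none does, up to a constant factor, because identity testing always implies estimation.

**Theorem 1.1.** *Let $\delta\in(0,1]$ and $2\le T\le k^{5/2-\delta}$. Every symmetric $F:\Delta_k\to\mathbb R$ with $\mathsf T_F(\varepsilon)\le T$ satisfies*
$$\mathsf E_F(\varepsilon)=O_\delta\!\left(\frac{T\min(T,\sqrt k)}{\log T}\right).$$
*The estimator is $F(\hat p)$, where $\hat p$ depends on neither $F$ nor $\varepsilon$. The bound is tight for all such $k$ and $T$ above an absolute constant $C$, and entropy attains it for $C\sqrt k\le T\le k/\log^2k$.*

Thus the $k/\log k$ estimators for entropy and for distance to uniformity follow from the mere existence of $\sqrt k$-sample testers. Both hypotheses matter: the factor $\log T$ is lost if $F$ is not symmetric, or if $T\ge Ck^{5/2}$ (Theorem 2.6).

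**Application: tolerant testing.** The same estimator gives the exact worst-case price of tolerance for label-invariant properties.

**Theorem 1.2** (Informal; see Theorem 3.1). *A label-invariant property that can be tested with $\Lambda$ samples can be tested tolerantly, with any constant additional gap, using $O(\Lambda^2/\log\Lambda)$ samples.*

### 1.1 Related work

The closest earlier result is that of Chakraborty, Fischer, Ghosh, Mishra and Sen [CFG+22]. They turn a $\Lambda$-sample tester for a label-invariant property into a tolerant tester using $\Lambda^2\operatorname{polylog}\Lambda$ samples. Their result concerns total variation distance to a property, and its bound lies above $\Lambda^2$. A quadratic relation between goodness-of-fit testing and learning was observed for several nonparametric classes in [GP24], and studied in Gaussian sequence models in [JP25]. The two-sample version of entropy testing is treated in [CPSY26].

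A logarithmic gain over the empirical distribution is known under regularity assumptions. These include continuity in relative earthmover distance [VV11], and additivity with a Lipschitz or otherwise well-approximable summand [JVHW15, WY16, HO20]. Han, Jiao and Weissman [HJW18] obtain the gain for the sorted distribution in $\ell_1$ by local moment matching, and show that it disappears at about $k^3$ samples. Our threshold $T\approx k^{5/2}$ corresponds to theirs. Profile maximum likelihood [ADOS17] applies to general symmetric functionals, but its analysis starts from an existing estimator.

In the interactive proofs of [CG18, HR22], a verifier checks a claimed value of $F(p)$ with the help of a prover who knows $p$. Simulating the honest prover for $q$ turns such a verifier into an identity tester. Theorem 1.1 therefore also limits the samples that any such protocol can save.

### 1.2 Techniques overview

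**Fooling the tester.** We know nothing about $F$ except that a tester exists, so we cannot approximate it by polynomials. Instead we construct $\hat p$ so that $T$ samples from a suitable relabeling of $\hat p$ look like $T$ samples from $p$, even to someone who knows $p$. The tester with reference $p$ must then accept, which forces $F(\hat p)\approx F(p)$. The tester and the relabeling appear only in the analysis.

A perturbation of $p$ is undetectable if its coordinates are nearly independent, have mean zero, and have variance $O(p_i/M)$ with $M\gg T\min(T,\sqrt k)$. The empirical distribution of $M$ samples is such a perturbation. This gives Theorem 1.1 without the logarithm, by the usual mixture calculation from testing lower bounds [Pan08]. The work is to get the same effect from $M/\log M$ samples.

**Gaining the logarithm.** We use a random rounding of probabilities that preserves their means, has variance $O(p_i/M)$, and has low-degree polynomials as its transition probabilities. The expected histogram of the rounded values can then be estimated from $M/\log M$ samples. For this step we borrow localization and unbiased polynomial estimation from [JVHW15, WY16, HJW18].

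The estimate is accurate only up to a small inverse power of $T$, and a bias of that size could be detected. We therefore cut the domain into small blocks. Within each block we assign the estimated values to labels in a way that is *exactly* unbiased and nearly uncorrelated.

**Preliminaries and notation.** Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. For a nonnegative vector $y$, write $|y|=\sum_iy_i$ and $y(S)=\sum_{i\in S}y_i$. Let $\sigma(y)$ be its relabeling by a permutation $\sigma$, and let $\|x\|_{(s)}$ be the sum of the $s$ largest $|x_i|$.

For a possibly random vector $y$, let $\mathrm{Poi}_t(y)$ be the law of the counts obtained by drawing $y$ and then independent $\mathrm{Poi}(ty_i)$ variables. We use $d_{\rm H}^2\le d_{\rm TV}\le\sqrt2\,d_{\rm H}$, the bound $d_{\rm H}^2\le d_{\chi^2}$, and subadditivity of $d_{\rm H}^2$ over products.

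## 2 Optimal estimation from identity testing

The upper and lower bounds of Theorem 1.1 are Theorems 2.1 and 2.6.

### 2.1 An $O\big(T\min(T,\sqrt k)/\log T\big)$ upper bound

The following statement needs a tester only at the true distribution.

**Theorem 2.1.** *Let $\delta\in(0,1]$ and $2\le T\le k^{5/2-\delta}$. There is an estimator $\hat p$, using $O_\delta(T\min(T,\sqrt k)/\log T)$ samples from $p$, with the following property. Let $\mathcal A\subseteq\Delta_k$ be closed under relabeling. Suppose that some $T$-sample test accepts $p$, and rejects each member of $\mathcal A$, with probability at least $2/3$. Then $\Pr[\hat p\in\mathcal A]\le1/10$.*

For Theorem 1.1, take $\mathcal A=\{p':|F(p')-F(p)|\ge\varepsilon\}$. We use three lemmas and one claim, all proved in Appendix A.

**Lemma 2.2** (Polynomial rounding). *Let $L\ge2$ be an integer and $J=4L$. There are numbers $g_0=0$ and $g_1,\dots,g_J\in[L^{-2},C]$, and polynomials $K_0,\dots,K_J$ of degree at most $3L$, such that for all $u\in[0,1]$,*
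$$\sum_jK_j(u)=1,\qquad \sum_jg_jK_j(u)=u,\qquad \sum_j(g_j-u)^2K_j(u)\le\frac{Cu}{L^2},\qquad \min_jK_j(u)\ge\frac{cu}{L^6}.$$
*In particular, $\sum_{j\ge1}K_j(u)\le L^2u$.*

**Lemma 2.3** (Empirical masses). *If $N\hat q_i\sim\mathrm{Poi}(Nq_i)$ independently, then*
$$d_{\rm H}^2(\mathrm{Poi}_t(\hat q),\mathrm{Poi}_t(q))\le20\,(t/N)^2\sum_i\min(1,Nq_i).$$

**Lemma 2.4** (Assignment). *Let $P$ be a row-stochastic matrix with $R$ rows, columns $0,\dots,J$, and integer column sums. Let $a_0,\dots,a_J$ lie in an interval of length $W$. There is a random map $r\mapsto j(r)$ with $\Pr[j(r)=j]=P_{rj}$ that always sends exactly $\sum_rP_{rj}$ rows to column $j$, and that satisfies*
$$\Big(\sum_{r\ne r'}\mathrm{Cov}(a_{j(r)},a_{j(r')})^2\Big)^{1/2}\le W^2(J+1)^3\big(1+\log(R(J+1))\big).$$

**Parameters.** Let $t=C_0T$ and set
$$\kappa=\min(k,t^2),\qquad b=\lceil\kappa^{\delta/6}\rceil,\qquad L=\lfloor c_0\log b\rfloor,$$
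$$N=\Big\lceil\frac{A\,t\sqrt\kappa}{\delta^2\log\kappa}\Big\rceil,\qquad \ell^2=\frac{2\log N}{N},\qquad M=\frac{L^2}{\ell^2}.$$
Here $C_0$ is a large absolute constant, $c_0$ is a small one, and $A$ is a large one chosen last. Unless stated otherwise, $\kappa$ is sufficiently large in terms of $\delta$ and $A$, and $o(1)$ refers to $\kappa\to\infty$. Since $\sqrt\kappa\le t\le C_0\kappa^{5/2-\delta}$,
$$\frac{\kappa}{\log\kappa}\le N\le\kappa^{3-\delta},\qquad \min(k,N)\le\kappa,\qquad M\ge cA\,t\sqrt\kappa\ge t\sqrt\kappa. \tag{1}$$

---

**Algorithm 1** Plug-in estimator

**Require:** Independent count vectors $X^{(1)},\dots,X^{(4)}$, each from $\mathrm{Poi}(N)$ samples of $p$.

1. Put element $i$ in *class* $h=\lfloor (X_i^{(1)}/N)^{1/2}/\ell\rfloor$. Attach to class $h$ the numbers
$$\alpha=\max(h-2,0)^2\ell^2,\qquad\beta=(h+2)^2\ell^2,\qquad w=\beta-\alpha,\qquad a_j=\alpha+wg_j.$$
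2. Mark $i$ if $X_i^{(2)}\ge1$. Scan each class in order of labels, closing a *block* whenever it contains $b$ marked elements. What is left of the class is its *remainder*.
3. For each block $B$:
   - Obtain $\hat K_j(X)$ from the polynomial $K_j((x-\alpha)/w)$ by replacing each $x^r$ with $X(X-1)\cdots(X-r+1)/N^r$.
   - For $j\ge1$, set $n_j=\lfloor\sum_{i\in B}\operatorname{clip}(\hat K_j(X_i^{(3)}))\rfloor$, where clip projects onto $[-b^{1/4},b^{1/4}]$. Set $n_0=|B|-\sum_{j\ge1}n_j$.
   - If some $n_j\le0$, set $y=0$ and go to Line 5. Otherwise let $z_B$ be a vector indexed by $B$ that lists each $a_j$ exactly $n_j$ times.
4. On each block set $y_B=\frac{X^{(4)}(B)}{N}\cdot\frac{z_B}{|z_B|}$. On the remainders set $y_i=X_i^{(4)}/N$.
5. **Return** $\hat p=y/|y|$, or the uniform distribution if $y=0$.

---

Directly from Line 1,
$$4\ell^2\le w^2/\beta\le64\ell^2,\qquad\beta\ge4\ell^2,\qquad w=\beta\le16\ell^2\ \text{ if }\alpha=0. \tag{2}$$
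Within a block $B$, write $u_i=(p_i-\alpha)/w$, $U=\sum_{i\in B}u_i$ and $\mu_j=\sum_{i\in B}K_j(u_i)$.

**Claim 2.5.** *With probability $1-o(1)$ over the first three samples, the following hold.*

* *(a) There are at most $2\kappa/b$ blocks. The sum of $\min(1,Np_i)$ over all remainder elements is at most $Cb\kappa^{1-\delta/3}$.*
* *(b) In every block, $u_i\in[0,1]$, $\beta u_i\le p_i\le8\beta u_i$ and $0<U\le6b$. If $\alpha>0$, then $u_i\ge1/8$.*
* *(c) In every block, $n_j>0$ and $|n_j-\mu_j|\le b^{-1/6}U$ for $0\le j\le J$.*

*Proof of Theorem 2.1.* We will construct a random permutation $\sigma$, depending on $p$ and the samples, such that
$$d_{\rm TV}\big(\mathrm{Poi}_t(\sigma(y)),\mathrm{Poi}_t(p)\big)\le1/20. \tag{3}$$

**Why (3) suffices.** Define a test on count vectors. It rejects if the total count is below $t/4$. Otherwise it orders the samples at random and takes the majority of $\lfloor C_0/4\rfloor$ runs of the given test. For large $C_0$, it rejects $\mathrm{Poi}_t(p)$ with probability at most $0.02$. For a fixed $v$ with $v=0$ or $v/|v|\in\mathcal A$, it rejects $\mathrm{Poi}_t(v)$ with probability at least $0.99$.

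Since $\mathcal A$ is closed under relabeling, (3) gives $0.99\Pr[\hat p\in\mathcal A]\le0.07$. Capping the number of samples at $8N$ adds at most $0.02$ to the failure probability.

If $\kappa$ is bounded in terms of $\delta$, then so is $T$. In that case we let $y$ be the empirical masses from $\mathrm{Poi}(Ct^2)$ samples, and Lemma 2.3 gives (3). For large $\kappa$ we use Algorithm 1. Its sample size is as claimed because $\kappa\ge T^{2/5}$. From now on, condition on first three samples that satisfy Claim 2.5.

**Constructing the relabeling.** We permute the blocks independently and fix the remainder elements. Consider a block $B$, and let $\tau=1/(4L^2)$.

Partition $B$ into *bundles*. Each element with $u_i\ge\tau$ is a bundle by itself. The other elements, which exist only if $\alpha=0$, are grouped greedily into bundles $S$ with $u(S)\in[\tau,2\tau)$, leaving at most one *light* bundle with $u(S)<\tau$. In all cases $p(S)=\alpha+w\,u(S)$.

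The block has $R\le CbL^2$ bundles. A bundle that is not light has $p(S)\ge\beta\tau\ge1/M$. Hence the number $R_{\rm all}$ of bundles in all blocks is at most $\min(k,M)+2\kappa/b$. Applying (1) in each of the cases $\kappa=k$ and $\kappa=t^2$ gives
$$(t/M)^2R_{\rm all}\le C/A+o(1). \tag{4}$$

Put $P^0_{Sj}=\sum_{i\in S}K_j(u_i)$ for $j\ge1$, and $P^0_{S0}=1-\sum_{j\ge1}P^0_{Sj}$. Then
$$P^0_{Sj}\ge\frac{c\,u(S)}{L^6},\qquad\sum_jg_jP^0_{Sj}=u(S),\qquad\sum_j(g_j-u(S))^2P^0_{Sj}\le\frac{C\,u(S)}{L^2}. \tag{5}$$
For singletons this is Lemma 2.2. For the other bundles, use in addition that $P^0_{S0}\ge1-2\tau L^2=1/2$ and $\sum_jg_j^2P^0_{Sj}\le\sum_{i\in S}(u_i^2+Cu_i/L^2)$.

Next, absorb the estimation error by setting
$$P_{Sj}=P^0_{Sj}+\frac{p(S)}{p(B)}(n_j-\mu_j),\qquad0\le j\le J.$$
By Claim 2.5, the correction is at most $8b^{-1/6}u(S)$ in absolute value, so $P\ge0$ by (5). Each row sums to $1$, because $\sum_jn_j=\sum_j\mu_j=|B|$. Column $j\ge1$ sums to $n_j$, so column $0$ also has an integer sum.

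Let $\rho=|z_B|/p(B)$. Since $\sum_j\mu_ja_j=p(B)$ and $\sum_jn_ja_j=|z_B|$,
$$\sum_ja_jP_{Sj}=\rho\,p(S),\qquad|\rho-1|=\frac{w\,|\sum_j(n_j-\mu_j)g_j|}{p(B)}\le CJb^{-1/6}=o(1).$$
Apply Lemma 2.4 to $P$, and put $Y_S=a_{j(S)}/\rho$. By (2), (5) and Claim 2.5(b),
$$\mathbb EY_S=p(S),\qquad|Y_S-p(S)|\le Cw,\qquad\operatorname{Var}Y_S\le Cw^2u(S)\big(L^{-2}+Jb^{-1/6}\big)\le\frac{C\,p(S)}M. \tag{6}$$

Finally, choose in each bundle an independent representative, equal to $i$ with probability $p_i/p(S)$ (arbitrary if $p(S)=0$). Give it the value $a_{j(S)}$, and give any other members the value $a_0=0$. The result is a permutation of $z_B$. This defines $\sigma$, which is independent of $X^{(4)}$.

Let $y^*$ be $\sigma(y)$ with the true masses in place of the empirical ones. That is, $y^*$ equals $p(B)\,\sigma(z_B)/|z_B|$ on each block $B$, and $y_i^*=p_i$ on the remainders. Then $y^*(S)=Y_S$ for every bundle. We pass from $\sigma(y)$ to $p$ in three steps.

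**Block masses.** Let $q$ list the masses $p(B)$ of the blocks and $p_i$ of the remainder elements, and let $\hat q$ be its estimate from $X^{(4)}$. Given $\sigma$, the laws $\mathrm{Poi}_t(\sigma(y))$ and $\mathrm{Poi}_t(y^*)$ arise from $\mathrm{Poi}_t(\hat q)$ and $\mathrm{Poi}_t(q)$ by the same multinomial splitting of each block's count. By Lemma 2.3 and Claim 2.5(a), their squared Hellinger distance is at most
$$\frac{C\log^2\kappa}{\kappa}\Big(\frac\kappa b+b\kappa^{1-\delta/3}\Big)=o(1).$$

**Bundle masses.** We now compare the bundle counts under $y^*$ and under $p$. Discard the light bundles with $p(S)<\eta:=\sqrt b/(t\kappa)$. Under either law, the probability that any of them has a nonzero count is at most $t\eta\cdot2\kappa/b=o(1)$.

For the retained bundles of one block, put $\xi_S=(Y_S-p(S))\sqrt{t/p(S)}$. By (2), a bundle that is not light has
$$tw^2/p(S)\le CtL^4/M. \tag{7}$$
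A retained light bundle has $tw^2/p(S)\le Ct\ell^4/\eta\le CL^4/\sqrt b$, by (1). Therefore, always,
$$\|\xi\|_2^2\le CbL^6/\sqrt\kappa+CL^4/\sqrt b\le1.$$
Let $\xi'$ be an independent copy of $\xi$, and let $\Sigma$ be its covariance matrix. By the second-moment formula for Poisson mixtures, the $\chi^2$ divergence for this block is
$$\mathbb Ee^{\langle\xi,\xi'\rangle}-1\le\mathbb E\langle\xi,\xi'\rangle^2=\|\Sigma\|_F^2.$$
Here we used $\mathbb E\xi=0$ and $e^x\le1+x+x^2$ on $[-1,1]$.

By (6), the diagonal entries of $\Sigma$ are at most $Ct/M$. Let $\Sigma'$ be $\Sigma$ without the light bundle. By Lemma 2.4 and (7), its off-diagonal part has Frobenius norm at most $CL^8t/M$. If a light bundle $S$ is retained, then $0\preceq\Sigma\preceq2(\Sigma'\oplus\Sigma_{SS})$. In either case,
$$\|\Sigma\|_F^2\le C(t/M)^2(R+L^{16}).$$
The blocks are independent, and the remainder counts have the same law on both sides. Summing over the at most $2\kappa/b$ blocks and using (1) and (4), the squared Hellinger distance between the retained counts is at most $C/A+o(1)$.

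**Inside the bundles.** The law $\mathrm{Poi}_t(y^*)$ is obtained from its bundle counts by giving each count to a random representative. Apply the same operation to the bundle counts of $\mathrm{Poi}_t(p)$. The result can be coupled to agree with $\mathrm{Poi}_t(p)$ unless some non-singleton bundle has count at least two. Such bundles have $p(S)\le2\tau\cdot16\ell^2=8/M$. By (4), the exceptional event has probability at most $C/A+o(1)$.

Together, the three steps and Claim 2.5 bound the left side of (3) by $C/\sqrt A+o(1)$. The constant $C$ does not depend on $A$, so a large $A$ proves (3). □

### 2.2 An $\Omega\big(T\min(T,\sqrt k)/\log T\big)$ lower bound

**Theorem 2.6.** *For all $k,T\ge C$ there are a symmetric $F$ and an $\varepsilon>0$ with*
$$\mathsf T_F(\varepsilon)\le T\qquad\text{and}\qquad\mathsf E_F(\varepsilon)\ge c\,T\min(T,\sqrt k)/\log T.$$
*If $C\sqrt k\le T\le k/\log^2k$, one can take $F=H$. If $T\ge Ck^{5/2}$, or if $F$ need not be symmetric, the statement holds without the factor $\log T$.*

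The proof is in Appendix B. It combines known estimation lower bounds and a random construction with the following testers.

**Lemma 2.7.** *There is an absolute constant $C_1$ such that the following hold for $\varepsilon\in(0,1]$ and $k\ge2$.*

* *(i) For every $q\in\Delta_k$ and $s\in[k]$, at most $C_1\sqrt s/\varepsilon^2$ samples suffice to distinguish $p=q$ from $\|p-q\|_{(s)}\ge\varepsilon$.*
* *(ii) If $\varepsilon\ge1/k$, then $\mathsf T_H(\varepsilon)\le C_1(\sqrt k/\varepsilon+\log^2k/\varepsilon^2)$.*

Testers for the norm in (i) appear in [DKP19]. Part (ii) is the tester of [CY24], with small probabilities padded instead of discarded so that no logarithm is lost.

## 3 Application to tolerant testing

**Theorem 3.1.** *Let $\mathcal P\subseteq\Delta_k$ be nonempty and closed under relabeling. Suppose that $\Lambda\ge2$ samples suffice to distinguish $p\in\mathcal P$ from $d_{\rm TV}(p,\mathcal P)>\varepsilon$. Then for every $\varepsilon_1\ge0$ and $\gamma\in(0,1]$,*
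$$O\!\left(\frac{\Lambda^2}{\gamma^4\log\Lambda}\right)$$
*samples suffice to distinguish $d_{\rm TV}(p,\mathcal P)\le\varepsilon_1$ from $d_{\rm TV}(p,\mathcal P)\ge\varepsilon_1+\varepsilon+\gamma$.*

The dependence on $\Lambda$ is optimal. For uniformity at small constant distances, $\Lambda=O(\sqrt k)$ [Pan08], while tolerant testing needs $\Omega(k/\log k)$ samples [VV11, CJKL22].

We first show that distance to $\mathcal P$ is governed by $O(\Lambda^2)$ coordinates. The idea of this step is from [CFG+22].

**Lemma 3.2.** *Let $s=\min(k,12\Lambda^2)$. For all $p,p'\in\Delta_k$,*
$$d_{\rm TV}(p',\mathcal P)\le d_{\rm TV}(p,\mathcal P)+\varepsilon+\|p-p'\|_{(s)}.$$

*Proof.* Fix $q\in\mathcal P$. Let $\theta=1/(4\Lambda^2)$ and $S=\{i:\max(p_i,p_i',q_i)\ge\theta\}$, so that $|S|\le s$. Define $q'=q$ on $S$. Off $S$, move linearly from the zero vector to $p'$ and then to the constant vector $\theta$, stopping at total mass $q(\bar S)\le\theta|\bar S|$. On $\bar S$, the resulting $q'$ is at most $\theta$ and $q'-p'$ has constant sign. Hence
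$$\|p'-q'\|_1=\sum_{i\in S}|p_i'-q_i|+|p'(\bar S)-q(\bar S)|\le\|p-q\|_1+2\|p-p'\|_{(s)}.$$

By permuting the labels at random, we may assume that the tester sees only which samples are equal. These patterns can be coupled under $q$ and $q'$ unless there is a collision in $\bar S$. Under each distribution, such a collision has probability at most $\Lambda^2\theta/2=1/8$. So $q'$ is accepted with probability at least $2/3-1/4>1/3$, which gives $d_{\rm TV}(q',\mathcal P)\le\varepsilon$. Apply the triangle inequality and take the infimum over $q$. □

*Proof of Theorem 3.1.* Consider the pseudometric $D(p,p')=\min_\sigma\|p-\sigma(p')\|_{(s)}$. By Lemma 2.7(i), the set $\mathcal A=\{p':D(p,p')\ge\gamma/2\}$ can be distinguished from $p$ with $T=O(\sqrt s/\gamma^2)$ samples.

If $T\le k^{3/2}$, Theorem 2.1 gives $D(p,\hat p)<\gamma/2$ with probability $9/10$, using $O(T^2/\log T)$ samples. Otherwise $k=O(\gamma^{-2})$, and the empirical distribution achieves this with $O(\gamma^{-4})$ samples. Both counts are within the stated bound.

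Accept if and only if some $p'$ has $D(p',\hat p)<\gamma/2$ and $d_{\rm TV}(p',\mathcal P)\le\varepsilon_1$. In the close case, $p'=p$ qualifies. Conversely, any such $p'$ has $D(p,p')<\gamma$, so Lemma 3.2 gives $d_{\rm TV}(p,\mathcal P)<\varepsilon_1+\varepsilon+\gamma$. □

Theorem 2.1 also strengthens the sorted $\ell_1$ guarantee of [HJW18] to Hellinger distance, at the same sample size.

**Corollary 3.3.** *For $k^{-1+\delta}\le\varepsilon\le1$, $O_\delta(k/(\varepsilon^2\log k))$ samples suffice to find $\hat p$ with $\min_\sigma d_{\rm H}(p,\sigma(\hat p))<\varepsilon$ with probability $9/10$.*

*Proof.* Distinguishing $p=q$ from $d_{\rm H}(p,q)\ge\varepsilon$ takes $T=O(\sqrt k/\varepsilon^2)$ samples [DKW18, Theorem 1]. For large $k$ we have $T\le k^{5/2-\delta}$, and Theorem 2.1 applies to $\mathcal A=\{p':\min_\sigma d_{\rm H}(p,\sigma(p'))\ge\varepsilon\}$. For bounded $k$, use the empirical distribution. □

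## 4 Conclusion and open problems

For $T\le k^{5/2-\delta}$, we determined up to constants the largest estimation cost of a symmetric functional that can be identity-tested with $T$ samples. The gap that [CY24] found for entropy is as wide as symmetry allows.

**Future directions.** We leave open the window $T=k^{5/2-o(1)}$, in which the gain falls from $\log T$ to a constant. We also do not know the optimal dependence on $\gamma$ in Theorem 3.1.

## A Deferred proofs from Section 2.1

*Proof of Lemma 2.2.* Positive polynomial operators that preserve linear functions with variance of this order are known [Gav96]. We give a direct construction, since we also need the lower bounds on $g_j$ and $K_j$.

Start from the Jackson-type kernel
$$\omega(x)=\frac1Z\Big(1+\frac{\sin^6(Lx/2)}{\sin^6(x/2)}\Big),$$
normalized to have average $1$ over a period. It is an even trigonometric polynomial of degree $3L-3$. The Fejér kernel $\sin^2(Lx/2)/\sin^2(x/2)$ has average $L$, is at most $L^2$, and is at least $cL^2$ for $|x|\le\pi/L$. Hence $Z=\Theta(L^5)$, and the average of $\omega(x)\sin^4(x/2)$ is at most $(1+L)/Z\le CL^{-4}$.

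For $1\le j\le J$, let $\phi_j=2\pi j/J$ and $v_j=\sin^2(\phi_j/2)$. For $u=\sin^2(\theta/2)$, put
$$Q_j(u)=\frac{\omega(\phi_j-\theta)+\omega(\phi_j+\theta)}{2J}\ge cL^{-6}.$$
This is even in $\theta$, so it is a polynomial in $u$ of degree at most $3L-3$. Averaging over the $\phi_j$ is exact for trigonometric polynomials of degree less than $J$. In particular, $\sum_jQ_j(u)=1$.

Let $v=v_j$ with probability $Q_j(u)$. By symmetry, $v$ has the law of $\sin^2(\phi/2)$, where $\phi=\phi_j$ with probability $\omega(\phi_j-\theta)/J$. Put $x=\phi-\theta$. Exactness gives $\mathbb E\sin x=0$ and $\mathbb E\sin^4(x/2)\le CL^{-4}$, and so $\mathbb E\sin^2(x/2)\le CL^{-2}$. We have
$$\mathbb Ev-u=\cos\theta\;\mathbb E\sin^2(x/2).$$
Also $|\sqrt v-\sqrt u|\le|\sin(x/2)|$, which gives $(v-u)^2\le8v\sin^2(x/2)+2\sin^4(x/2)$. So for an absolute constant $C_2\ge1$,
$$|\mathbb Ev-u|\le\frac{C_2}{L^2},\qquad\mathbb E\frac{(v-u)^2}{v+L^{-2}}\le\frac{C_2}{L^2}.$$

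Let $d=4C_2/L^2$ and define
$$g_j=v_j+d,\qquad K_j(u)=\frac{u\,Q_j(u)}{g_j}\quad(j\ge1),\qquad K_0=1-\sum_{j\ge1}K_j.$$
Then $\sum_jg_jK_j(u)=u$, and $\sum_jg_j^2K_j(u)-u^2=u(\mathbb Ev+d-u)\le5C_2u/L^2$. The lower bound on $K_j$ for $j\ge1$ follows from that on $Q_j$.

For $K_0$, put $m=u+d$ and use the identity
$$\frac1{v+d}=\frac1m-\frac{v-u}{m^2}+\frac{(v-u)^2}{m^2(v+d)}.$$
It gives
$$1-K_0(u)=\mathbb E\frac u{v+d}\le\Big(1-\frac dm\Big)\Big(1+\frac d{2m}\Big)\le1-\frac d{2m}.$$
Thus $K_0(u)\ge cL^{-2}$. □

*Proof of Lemma 2.3.* By subadditivity, it suffices to treat one coordinate $q>0$. Put $\lambda=tq$, $V=t\hat q$ and $\pi_v=\mathrm{Poi}(v)$. Let $r_v=\pi_v-\pi_\lambda-(v-\lambda)\partial_\lambda\pi_\lambda$. Since $\mathbb EV=\lambda$, we have $\mathbb E\pi_V-\pi_\lambda=\mathbb Er_V$.

Because $\|\partial_v^2\pi_v\|_1\le4$, the total variation distance is at most $\operatorname{Var}V=t^2q/N$. This settles the case $Nq\le1$.

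For $Nq>1$, put $z=(V-\lambda)^2/\lambda$. The fourth central moment of a Poisson variable gives $\mathbb Ez^2\le4t^2/N^2$. If $z\le1$, direct computation gives $\sum_xr_V(x)^2/\pi_\lambda(x)=e^z-1-z\le z^2$. If $z>1$, then $\|r_V\|_1\le2+\sqrt z\le3z^2$. Splitting the expectation accordingly, $\mathbb Er_V=f_1+f_2$ with $\sum f_1^2/\pi_\lambda\le\mathbb Ez^2$ and $\|f_2\|_1\le3\mathbb Ez^2$. Pointwise,
$$\big(\sqrt{\mathbb E\pi_V}-\sqrt{\pi_\lambda}\big)^2\le\min\Big(\frac{(f_1+f_2)^2}{\pi_\lambda},\,|f_1+f_2|\Big)\le\frac{4f_1^2}{\pi_\lambda}+2|f_2|.$$
Hence $d_{\rm H}^2\le5\,\mathbb Ez^2\le20t^2/N^2$. □

*Proof of Lemma 2.4.* We use the cycle rounding of [GKPS06], choosing rows at random to weaken correlations as in [HPST20]. Put $J'=J+1$. At a given stage, let $f$ be the number of rows with a fractional entry, and let $\Phi\le fJ'$ be the number of fractional entries.

While $f>0$, select a uniformly random set of $\min(f,J')$ of these rows. Their fractional entries form a bipartite graph between rows and columns, and this graph contains a cycle:

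- If $J'$ rows are selected, there are at least $2J'$ edges on at most $2J'$ vertices.
- If all $f$ rows are selected, no vertex has degree one, because all row and column sums are integers.

Add $\zeta$ and $-\zeta$ alternately along the cycle. Here $\zeta$ has mean zero and takes the two extreme values that keep all entries in $[0,1]$. Row and column sums are preserved, and $\Phi$ strictly decreases. The matrices form a martingale that ends in a $0/1$ matrix. This gives a map with the required marginals and counts.

The row means $\sum_jP_{rj}a_j$ also form a martingale. In one step, only selected rows change, each by at most $W$. Two given rows are both selected with probability at most $(J'/f)^2$. So the off-diagonal part of the conditional covariance matrix of a step has Frobenius norm at most
$$f\cdot W^2(J'/f)^2\le W^2J'^3/\Phi.$$
The final covariance matrix is the expected sum of these conditional covariance matrices. The values of $\Phi$ along the process are distinct integers in $[1,RJ']$, so the triangle inequality gives the bound. □

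*Proof of Claim 2.5.* **First sample.** For $X\sim\mathrm{Poi}(\lambda)$, the Chernoff bound and the inequality $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give
$$\Pr\big[|\sqrt X-\sqrt\lambda|>\sqrt{2\log N}\big]\le2N^{-2}.$$
We use this for the at most $N$ elements with $\lambda=Np_i\ge1$. For $\lambda<1$, the same event forces $X\ge r:=\lceil2\log N\rceil$, which has probability at most $\lambda/r!$. So, except with probability $2/N+N/r!=o(1)$, every element of every class $h$ satisfies
$$(h-1)\ell\le\sqrt{p_i}\le(h+2)\ell.$$

Since $\sum_ip_i=1$, there are then at most $C\ell^{-2/3}\le C\kappa^{1-\delta/3}$ nonempty classes. If $h\le2$, then $\alpha=0$ and $u_i=p_i/\beta\in[0,1]$. If $h\ge3$, then $w=8h\ell^2$ and $p_i-\alpha\ge(2h-3)\ell^2$, so $u_i\in[1/8,1]$. In both cases $\beta u_i\le p_i\le8\beta u_i$, and
$$\frac{\min(1,Np_i)}{32\log N}\le u_i\le\min(1,Np_i). \tag{8}$$

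**Second sample.** Let $\nu(S)=\sum_{i\in S}(1-e^{-Np_i})$ be the expected number of marks in $S$. It lies between one half and all of $\sum_{i\in S}\min(1,Np_i)$.

Call a block or a remainder a *run*. Condition on the marks before the start of a run, and consider initial segments of the rest of its class. The longest one with $\nu<b/2$ contains at least $b$ marks with probability at most $e^{-b/6}$. The shortest one with $\nu\ge2b$, if it exists, contains fewer than $b$ marks with probability at most $e^{-b/4}$. The expected number of runs is at most $N+C\kappa$. So, with probability $1-o(1)$, every run has $\nu\le3b$ and every block has $\nu\ge b/2$.

Since $\nu([k])\le\min(k,N)\le\kappa$, this proves (a). With (8), it also gives
$$b/(64\log N)\le U\le6b, \tag{9}$$
which completes (b).

**Third sample.** Fix $j\ge1$ and an element of a block. Write $x=p_i$, $u=u_i$, $D=3L$ and $f(x)=K_j((x-\alpha)/w)$. For $X\sim\mathrm{Poi}(Nx)$,
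$$\mathbb E\hat K_j(X)=f(x),\qquad\operatorname{Var}\hat K_j(X)=\sum_{r\ge1}\frac{(x/N)^r}{r!}f^{(r)}(x)^2.$$
Both identities follow by comparing coefficients in $\mathbb E[(1+a)^X(1+a')^X]=e^{Nx(a+a'+aa')}$.

Since $|K_j|\le1$ on $[0,1]$, Bernstein's lemma on polynomial growth bounds $|K_j|$ by $C^D$ at complex points within distance $1$ of $[0,1]$. Cauchy's estimate then gives $|K_j^{(r)}(u)|\le C^DD^r$. By (2), and since $D\le N\ell^2$, we have $xD^2/(Nw^2)\le2uD$. Consequently,
$$\mathbb E\hat K_j(X)^2\le L^2u+C^{2D}(e^{2uD}-1)\le C_3^Lu$$
for an absolute constant $C_3$. Choose $c_0\le1/2$ so that $C_3^L\le b^{1/20}$.

The second moments over a block sum to at most $6b^{21/20}$. Clipping therefore changes the mean of the sum by at most $6b^{21/20}/b^{1/4}=6b^{4/5}$. By Bernstein's inequality, the clipped sum is within $b^{4/5}$ of its mean except with probability $2\exp(-cb^{11/20})$.

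A union bound over all blocks and all $j\ge1$ gives $|n_j-\mu_j|\le8b^{4/5}$, and hence $|n_0-\mu_0|\le8Jb^{4/5}$. By (9), both are at most $b^{-1/6}U$ for large $\kappa$. Finally, $\mu_j\ge cL^{-6}U$, so $n_j>0$. This proves (c). □

## B Proofs of the lower bounds

*Proof of Lemma 2.7.* For $a>0$, put $r_i=q_i+a$ and $\chi=\sum_i(p_i-q_i)^2/r_i$. We first show that $p=q$ can be distinguished from $\chi\ge\gamma$ with $O(m)$ samples, where
$$m=C\Big(\frac{\sqrt{\min(k,1/a)}}{\gamma}+\frac1{\sqrt{a\gamma}}\Big). \tag{10}$$
The calculation follows [DKW18] and [CY24, Lemma 2.4]. With $X_i\sim\mathrm{Poi}(mp_i)$, let $Z=\sum_i((X_i-mq_i)^2-X_i)/(m^2r_i)$. Then $\mathbb EZ=\chi$, and
$$\operatorname{Var}Z=\sum_i\Big(\frac{2p_i^2}{m^2r_i^2}+\frac{4p_i(p_i-q_i)^2}{mr_i^2}\Big)\le\frac{2V}{m^2}+\frac{4\chi\sqrt V}{m},$$
where $V=\sum_ip_i^2/r_i^2\le2\min(k,1/a)+2\chi/a$. For a large constant in (10), $\operatorname{Var}Z\le\max(\chi,\gamma)^2/100$. By Chebyshev's inequality, thresholding $Z$ at $\gamma/2$ errs with probability at most $1/25$.

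For (i), take $a=1/s$. Cauchy–Schwarz gives $\|p-q\|_{(s)}^2\le2\chi$, so we may take $\gamma=\varepsilon^2/2$.

For (ii), take $a=\varepsilon/(8k)$. Let $\varphi_i(x)=x\log(x/r_i)-x+r_i$, which lies in $[0,(x-r_i)^2/r_i]$. Then
$$H(p)-H(q)=\sum_i(p_i-q_i)\log\frac1{r_i}-\sum_i\varphi_i(p_i)+\sum_i\varphi_i(q_i).$$
The last two sums both lie in $[0,2\chi+\varepsilon/4]$. So if $|H(p)-H(q)|\ge\varepsilon$, then either $\chi\ge\varepsilon/4$ or the first sum has absolute value at least $\varepsilon/4$. By (10), the former is detected with $O(\sqrt k/\varepsilon)$ samples. The latter is detected by a sample mean with $O(\log^2k/\varepsilon^2)$ samples, since $|\log r_i|=O(\log k)$. □

*Proof of Theorem 2.6.* We use two known lower bounds, valid for $\varepsilon$ below an absolute constant and for large domains.

- Estimating entropy over $[k]$ to within $\varepsilon$ takes $\Omega(k/(\varepsilon\log k))$ samples [WY16].
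- Distinguishing whether a distribution over $[s]$ has $\ell_1$ distance at most $\varepsilon$ or at least $5\varepsilon$ from uniform takes $\Omega(s/(\varepsilon^2\log s))$ samples [CJKL22, Theorem 1.1 and Corollary 3.2].

**Entropy.** Let $C\sqrt k\le T\le k/\log^2k$ and $\varepsilon=2C_1\sqrt k/T$, where we may assume $C_1\ge1$. Lemma 2.7(ii) gives $\mathsf T_H(\varepsilon)\le T$. The first lower bound gives $\mathsf E_H(\varepsilon)=\Omega(T\sqrt k/\log k)$, and $\log k\le2\log T$.

**All $k$ and $T$.** Let $s=\min(k,\lfloor cT^2\rfloor)$ and $\varepsilon^2=C_1\sqrt s/T$. By taking $c$ small, we make $\varepsilon$ smaller than any required absolute constant. Then $s/\varepsilon^2=\Theta(T\min(T,\sqrt k))$. By Lemma 2.7(i), every $F$ that is $1$-Lipschitz for $\|\cdot\|_{(s)}$ has $\mathsf T_F(\varepsilon)\le T$. One such symmetric functional is
$$F(p)=\max_{|S|=s}\sum_{i\in S}\min(p_i,1/s).$$
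On distributions supported in $[s]$, it equals one minus the total variation distance to uniform. The second lower bound gives $\mathsf E_F(\varepsilon)=\Omega(s/(\varepsilon^2\log s))$, and $\log s\le2\log T$.

**Without symmetry.** Keep $s$ and $\varepsilon$. Let $q_i$ be proportional to $s+i$ on $[s]$ and zero elsewhere. On $[s]$ we have $q_i\ge1/(2s)$, and consecutive entries differ by at least $1/(2s^2)$.

By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{\pm1\}^{\lfloor s/2\rfloor}$ of size at least $e^{cs}$ and minimum distance at least $s/10$. For $\theta\in\mathcal C$, obtain $p_\theta$ by adding $5\varepsilon\theta_i/s$ to $q_{2i-1}$ and subtracting it from $q_{2i}$. These distributions are pairwise at least $2\varepsilon$ apart in $\ell_1$, and $d_{\chi^2}(p_\theta,q)\le50\varepsilon^2$.

For independent uniform signs $e_\theta$, Cauchy–Schwarz with weights $q^{\otimes m}$ gives
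$$\mathbb E\Big\|\frac1{|\mathcal C|}\sum_\theta e_\theta\,p_\theta^{\otimes m}\Big\|_1\le\sqrt{\frac{(1+50\varepsilon^2)^m}{|\mathcal C|}}<\frac13$$
for $m=\lfloor c's/\varepsilon^2\rfloor$, with $c'$ a small absolute constant and $s$ large. Fix signs for which this norm is below $1/3$; both signs must occur. No $m$-sample algorithm recovers $e_\theta$ with probability $2/3$ for every $\theta$.

Define $F(p)=\min_{\theta:\,e_\theta=1}\|p-p_\theta\|_{(s)}$. It is $1$-Lipschitz. At $p_\theta$ it is $0$ if $e_\theta=1$, and at least $2\varepsilon$ otherwise. Hence $\mathsf E_F(\varepsilon)>m$.

**With symmetry, for $T\ge Ck^{5/2}$.** Now $s=k$ and $\varepsilon\le1/(20k)$, so every $p_\theta$ is nondecreasing. Define $F(p)=\min_\sigma\min_{\theta:\,e_\theta=1}\|\sigma(p)-p_\theta\|_1$, which is symmetric and $1$-Lipschitz. No relabeling decreases the $\ell_1$ distance between two nondecreasing vectors. So this $F$ takes the same values at the $p_\theta$ as the previous one, and again $\mathsf E_F(\varepsilon)>m=\Omega(T\sqrt k)$. □
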